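# Tight Horizon Dependence for Parameter-Free Quantile Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile temporal difference learning (QTD) is a standard method for estimating return distributions. Ordinary and categorical TD learning have the optimal worst-case dependence on the effective horizon $H=1/(1-\gamma)$. For QTD this dependence has been open, since existing finite-time bounds contain problem-dependent density constants. We run the unmodified update with an exponential step-size schedule that depends only on the number of rounds $T$. Under synchronous sampling and with sufficiently many quantiles, its last iterate has rank error $\tilde O(H^{3/4}/\sqrt T)$ for all bounded rewards. This gives a sample complexity of $\tilde O(H^{7/2}/\varepsilon^2)$ per state in the 1-Wasserstein distance. We then prove a matching $\Omega(H^{3/4}/\sqrt T)$ lower bound on the rank error, for every non-increasing schedule whose first step is at most $T^{-1/8}$. Monte Carlo estimation attains $\tilde O(H^{1/2}/\sqrt T)$. Thus the exponential schedule is optimal in this class up to logarithms, while QTD itself loses a factor $H^{1/4}$.

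## 1 Introduction

Distributional reinforcement learning estimates the whole law of the return. QTD (Dabney et al., 2018) represents this law by $m$ quantiles and updates them by bootstrapped quantile regression. Rowland et al. (2024) proved that it converges almost surely.

For related algorithms, the cost of a long horizon is understood. To reach accuracy $\varepsilon$, TD learning needs $\tilde\Theta(H^3/\varepsilon^2)$ samples per state, and Q-learning needs $\tilde\Theta(H^4/\varepsilon^2)$ (Li et al., 2024). Categorical TD learning attains the optimal $\tilde O(H^3/\varepsilon^2)$ in the 1-Wasserstein distance (Peng et al., 2024). Our goal is to *determine the worst-case horizon dependence of QTD and attain it without tuning.*

Cheng et al. (2026) give finite-time bounds for QTD when rewards have positive Lipschitz densities. Their bounds depend on a constant $c_{\mathcal M}$ that measures the slope of the target distribution function. Their $T^{-1/2}$ rate also needs $c_{\mathcal M}$ to set the step-size. This slope plays the role of curvature, and it can be arbitrarily small.

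Y. Li et al. (2026) showed that the exponential schedule of X. Li et al. (2021) lets the last iterate of linear TD(0) adapt to unknown curvature. We build on their idea. QTD has a different curvature at every quantile, and the schedule passes through the right scale for each of them.

**Contribution 1.** With exponential step-sizes, QTD has rank error $\tilde O(H^{3/4}/\sqrt T+H/m)$ (Section 3). The algorithm uses each sample once and needs no projection or averaging.

A recent preprint (arXiv:2612.42101) studies Wasserstein optimality under reward-density conditions. It gives a two-state lower bound for common step-sizes and analyzes step-sizes that depend on the quantile level. Our obstruction is of a different kind: it grows with the horizon and occurs at a central quantile.

**Contribution 2.** For each large $H$, we construct one process on which every non-increasing schedule with first step at most $T^{-1/8}$ has rank error $\Omega(H^{3/4}/\sqrt T)$ (Section 4). A maximization bias appears even though there are no actions to maximize over.

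| Step-size | Error | Rewards | Parameters needed |
|---|---|---|---|
| Diminishing (Rowland et al., 2024) | asymptotic | finite mean | none |
| $t^{-a}$, $a<1$ (Cheng et al., 2026) | $\tilde O(\sqrt{H/(c_{\mathcal M}T^a)})$ | Lipschitz densities | density bound |
| Harmonic (Cheng et al., 2026) | $\tilde O((H/c_{\mathcal M})\sqrt{m/T})$ | Lipschitz densities | density bound, $c_{\mathcal M}$ |
| Exponential (**Theorem 3.5**) | $\tilde O(H^{3/4}/\sqrt T+H/m)$ | bounded | none |
| Non-increasing, $\eta_0\le T^{-1/8}$ (**Theorem 4.2**) | $\Omega(H^{3/4}/\sqrt T)$ | in $\{-1,0\}$ | any tuning allowed |

*Table 1. The first three rows measure distance to the quantile fixed points. The last two measure rank error against the true return law.*

Section 2 introduces the setting. Sections 3 and 4 present the two bounds, and the appendices contain the proofs.

## 2 Problem Formulation

**Markov reward process.** A fixed policy induces a process on a finite state space $\mathcal X$. From state $x$ it draws a reward and a successor $(R,X')$. The discount factor is $\gamma\in(0,1)$. We allow a terminal state, which loops with reward zero and whose estimates are fixed at zero.

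Let $Z_x$ be the discounted return, $F(x,z)=\mathbb P(Z_x\le z)$, and $q_x(a)=\inf\{z:F(x,z)\ge a\}$ for $a\in(0,1)$. Set $q_x(a)=-\infty$ for $a\le0$ and $q_x(a)=+\infty$ for $a\ge1$.

**Assumption 1.** The rewards satisfy $|R|\le1$, and the initial estimates lie in $[-H,H]$.

**Assumption 2.** In each round $t=0,\dots,T-1$, we observe one transition $(R_t(x),X'_t(x))$ from every state. All transitions are independent.

**The QTD update.** With $\tau_i=(2i-1)/(2m)$,

$$\theta_{t+1}(x,i)=\theta_t(x,i)+\eta_t\Big(\tau_i-\frac1m\sum_{j=1}^m\mathbf 1\{R_t(x)+\gamma\theta_t(X'_t(x),j)<\theta_t(x,i)\}\Big).\tag{1}$$

**Rank error.** We measure how far each estimate is from its prescribed level, at spatial resolution $1/T$:

$$\operatorname{err}(\theta)=\inf\Big\{\epsilon\ge0:\ q_x(\tau_i-\epsilon)-\tfrac1T\le\theta(x,i)\le q_x(\tau_i+\epsilon)+\tfrac1T\ \text{ for all }x,i\Big\}.$$

This is always at most $1$. For a benchmark, $\lceil H\ln(HT)\rceil$ rounds provide one rollout from each state with truncation error at most $1/T$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical quantiles of these rollouts have rank error $\tilde O(\sqrt{H/T})$.

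**Exponential step-size schedule.** We use

$$\eta_t=\eta_0\alpha^t,\qquad \alpha=T^{-2/T},\qquad \eta_0\in[T^{-1/7},1].\tag{2}$$

## 3 Exponential step-size for quantile TD

For a function $f(x,z)$, define

$$\hat P_tf(x,z)=f\big(X_t'(x),(z-R_t(x))/\gamma\big),\qquad Pf=\mathbb E\hat P_tf.$$

The distributional Bellman equation is $PF=F$. Primes and $\partial$ denote derivatives in $z$, and $\lesssim$ hides absolute constants.

Fix $\delta\le1/2$ and a large absolute constant $C_0$. Put

$$\ell=C_0\ln(|\mathcal X|mT/\delta),\qquad k=\sqrt H,\qquad \mu=\sqrt{k/T},\qquad \kappa=\ell^8\mu/k.$$

We assume $T\ge H^{7/2}$, which is equivalent to $\mu k\le1/H$. We also assume $\ell^{10}\mu k\le1$, since otherwise our bound is trivial.

Split the run into $\lceil8\ln T\rceil$ epochs of nearly equal length. Each has length $n\ge T/\ell$, and its step-sizes lie in $[\eta/2,\eta]$, where $\eta$ is the first one. Within an epoch, we number the times $0,\dots,n$ and put

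$$c=\eta/\mu,\qquad d=\ell^6c/H,\qquad \sigma=12Hd.$$

These three lengths shrink with the step-size, while $\mu$ and $\kappa$ stay fixed. Every epoch will halve the spatial error at the same cost in rank.

### 3.1 From a barrier to a rate

We compare the estimates with a moving distribution function, called a barrier.

**Lemma 3.1.** Fix an epoch and at most $mT^2$ levels in $[\kappa,1-\kappa]$. With probability at least $1-e^{-\ell/2}$, there are functions $B_t:\mathcal X\times\mathbb R\to[0,1]$ with the following property. For each state $x$ and level $a$, there are numbers $z_t=z_t(x,a)$ and $w=w(x,a)\ge0$ such that:

1. $q_x(a-H\kappa)-2\ell c\le z_t\le z_t+w\le q_x(a+H\kappa)+2\ell c$.
2. If $B_t(x,z)>a$, then $z\ge z_t+w$.
3. $|z_{t+1}-z_t|\le d$, and for all $t_1\le t_2<n$,
$$\sum_{t=t_1}^{t_2}\Big[\eta_t\big(a-\kappa-\hat P_tB_t(x,z_t+d)\big)-(z_{t+1}-z_t)\Big]\le w+d.$$

Property 3 limits how far an estimate can rise above the barrier. An induction over Bellman steps turns it into progress over an epoch.

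**Lemma 3.2.** Fix $e\ge0$, and suppose that $\theta_0(x,i)\le q_x(\tau_i+e)+\sigma$ for all $x,i$. With probability at least $1-e^{-\ell/2}$,

$$\theta_n(x,i)\le q_x\big(\tau_i+e+8\ell H\kappa+2\ell H/m\big)+\sigma/2\qquad\text{for all }x,i.$$

### 3.2 Constructing the barrier

If $k\le\ell^4$, the choice $B_t=F$ suffices. Now suppose $k>\ell^4$.

A deterministic barrier pays for a fluctuation at each of the $H$ Bellman steps. Ours follows the linearized noise for about $k$ steps, so it pays only $H/k$ times. However, noise propagates at a speed proportional to the local density, and following it distorts the barrier's slope. Informally, the squared rank error is $(H/T)(H/k+k)$. This explains the choice $k=\sqrt H$.

**Smoothing.** Let $\Phi(z)=1/(1+e^{-z})$, and define

$$G(x,z)=\mathbb E\Phi\big((z-Z_x)/c\big),\quad g=G',\quad r=\eta g,\quad \xi_t=\hat P_tG-PG,\quad v=\mathbb E\xi_t^2+cg.$$

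With $\beta=1-1/k$, $\lambda_0=\ell^3\mu k$ and $\lambda=\ell^4\mu k$, put

$$\chi=\frac{r}{r+\lambda_0^2v},\qquad V=\sum_{j\ge0}\beta^jP^j(\chi v),\qquad S=v+\frac{PV}{k}.$$

Since $V=\chi v+\beta PV$, we have $V/k\le S$.

**Linearized noise.** Let $N_0=0$. Obtain $N_{t+1}$ from $N_t$ by running

$$\dot N=r(\beta PN-N+\chi\xi_t)\tag{3}$$

for time $\eta_t/\eta$. Write $u_t=\beta PN_t-N_t$. The factor $\chi$ suppresses noise where the density is too small to carry it.

**An entropy potential.** Let $(Y_j)$ be the Markov chain with kernel $P$, started at $(x,z)$. Given its path, let $p_{i,j}$ be the density of a sum of independent exponential variables with rates $r(Y_i),\dots,r(Y_j)$. Let $h_{i,j}$ be the minimum of $\ell$ and the differential entropy of $p_{i,j}$. Set $p_{1,0}=0$ and $h_{1,0}=0$. Define

$$Q=\sum_{j\ge0}\beta^j\,\mathbb E[h_{0,j}\,(\chi v)(Y_j)],$$

$$D=Q-\beta PQ=\sum_{j\ge0}\beta^j\,\mathbb E[(h_{0,j}-h_{1,j})(\chi v)(Y_j)].$$

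Lemma C.1 shows that $D\ge0$.

**Lemma 3.3.** With probability at least $1-e^{-2\ell/3}$, for all $t,x$, all $|z|\le T^2$ and $l\in\{0,1,2\}$,

$$|\partial^lN_t|\lesssim(\sqrt k/c)^l\sqrt{\ell r\mathstrut V}+\ell r(k/c)^l,\qquad |u_t|\lesssim\sqrt{\ell r(D+S)}+\ell r.$$

Let $\bar Q(x,z)$ be the average of $Q(x,\cdot)$ over $[z,z+c/(k\ell)]$. Define

$$W=G(1-G),\qquad \Psi=\bar Q+2\ell(2W-V),\qquad B_t=G+N_t-\lambda\Psi.$$

This defines $B_t$ for $|z|\le T^2$. We extend it by $0$ on the left and by $1$ on the right. The next lemma shows that $\Psi$ provides enough drift to pay for the terms in Lemma 3.3.

**Lemma 3.4.** We have $|\bar Q|\lesssim\ell V$, $|\bar Q'|\lesssim\ell V/c$, $|\bar Q''|\lesssim k\ell^2V/c^2$ almost everywhere, and

$$(I-P)\Psi\ge D+\frac\ell2S-O\big(\ell cg+\ell e^{-\ell/2}\big).$$

These two lemmas give Lemma 3.1. Applying Lemma 3.2 to every epoch then gives the rate.

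**Theorem 3.5.** Under Assumptions 1 and 2, let $T\ge H^{7/2}$ and use the schedule (2). With probability at least $1-\delta$,

$$\operatorname{err}(\theta_T)\le\epsilon:=\ell^{10}\frac{H^{3/4}}{\sqrt T}+\ell^2\frac Hm.$$

On this event, clip the output to $[-H,H]$. The uniform law on the $m$ estimates at any state $x$ is then within $2H(\epsilon+1/m)+2/T$ of the law of $Z_x$ in the 1-Wasserstein distance.

The proof is in Appendix A. For $\varepsilon\le1$, Wasserstein accuracy $\varepsilon$ therefore follows from $T=\tilde O(H^{7/2}/\varepsilon^2)$ rounds and $m=\tilde O(H^2/\varepsilon)$ quantiles. The theorem allows atoms, gaps and singular return laws. With $\eta_0=1$, the schedule uses no information other than $T$.

## 4 Handling general step-size schedules

We now show that tuning cannot improve the exponent $3/4$. Symbols introduced here are local to this section and Appendix B.

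**The process.** Let $K$ be a large absolute integer, and put

$$n=\lfloor(H/K^2)^{1/4}\rfloor,\qquad M=n^2,\qquad L=K^2n^2.$$

For large $H$, we have $H/2\le ML\le H$. The *source* $x_0$ terminates with reward $-Y$, where $Y\sim\mathrm{Bernoulli}(1/2)$. All other rewards are zero.

There are $M$ blocks. Block $b$ begins at a state $x_b$ and consists of a deterministic path of $L$ states followed by a *loop state*. The loop state returns to itself with probability $1-1/n$ and otherwise *exits*. An exit leads to $x_{b-1}$ with probability $1-1/M$, and otherwise terminates. Thus

$$Z_{x_b}\le0,\qquad \pi_b:=\mathbb P(Z_{x_b}<0)=\tfrac12(1-1/M)^b\ge\tfrac18.$$

**Linear lower bounds.** Let $U_t=\sum_{s=t}^{T-1}\eta_s$ and $H'=\gamma H$. For a width $w>0$ and integers $|j|\le2n$, define

$$w_t^j=w\Big(1+\frac j{4n}\Big)+\frac{U_t}{H'},\qquad p_t^j=\frac{\eta_t}{w_{t+1}^j},$$

$$A_t^j(x)=\min\Big\{0.7,\ \min_i\big(\tau_i-\theta_t(x,i)/w_t^j\big)\Big\}.$$

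Up to an error $1/m$, the estimated distribution function lies above the line with intercept $A_t^j(x)$ and slope $1/w_t^j$, capped at $1$.

**Lemma 4.1.** Suppose $\theta_0=0$, the steps are non-increasing, and $2\eta_0/w\le H^{-2}$.

1. We have $A_t^j\ge-1$, and $A_t^j\ge0$ at the terminal state.
2. If $x$ is a state in a block and $x'=X_t'(x)$, then
$$A_{t+1}^j(x)\ge(1-p_t^j)A_t^j(x)+p_t^j\big(A_t^j(x')-1/m\big).$$
3. For $|j|<2n$, we have $A_t^j\ge\lambda_-A_t^{j-1}+\lambda_+A_t^{j+1}$, where $\lambda_\pm=w_t^{j\pm1}/(2w_t^j)$ sum to one.

By part 2, each intercept is at least a linear TD recursion. Different slopes have different effective step-sizes, so after a path of length $L$ they depend on different windows of the samples. By part 3, the intercept is at least the larger of two such recursions. Each block therefore adds a bias, and these biases accumulate.

**Theorem 4.2.** There are absolute constants $c_0,H_0>0$ such that the following holds for the process above. Let $H\ge H_0$, $T\ge H^{48}$ and $m\ge H\sqrt T$. For every deterministic schedule $T^{-1/8}\ge\eta_0\ge\dots\ge\eta_{T-1}>0$, QTD started at zero satisfies

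$$\mathbb E\operatorname{err}(\theta_T)\ge c_0\frac{H^{3/4}}{\sqrt T}.$$

The proof is in Appendix B. The class contains schedule (2) with $\eta_0=T^{-1/7}$. Taking $\delta=1/T$ in Theorem 3.5, the bounds match up to logarithms. Since $T$ can be polynomial in $H$, logarithmic factors cannot close the gap to Monte Carlo.

**Technical novelty compared to prior work.** Monotonicity arguments for QTD appear in Rowland et al. (2024) and Cheng et al. (2026). The induction over shrinking regions goes back to Tsitsiklis (1994), and comparison with an auxiliary noise process appears in Wainwright (2019). The potential $W$ is a form of the total-variance argument of Azar et al. (2013). Smoothing a barrier is in the spirit of Krylov (2000), and our family of lines is in the spirit of Hopf (1965). To our knowledge, the new ingredients are the random barrier (3), the entropy potential, and the construction that converts differences in delay into bias.

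## 5 Conclusion

The exponential schedule attains the rank error $\tilde\Theta(H^{3/4}/\sqrt T)$, which is optimal for QTD among non-increasing schedules with a small first step. This rate is worse than that of Monte Carlo estimation by $H^{1/4}$.

Our results assume synchronous sampling, and we have not optimized the logarithms or the thresholds on $T$. The lower bound does not cover large initial steps, or steps that depend on the data, state or quantile. It also concerns rank error: we have not shown that the Wasserstein bound $\tilde O(H^{7/2}/\varepsilon^2)$ is tight.

## Appendix A: Proof for exponential step-size

Since $C_0$ is large, a spare factor of $\ell$ absorbs any absolute constant. We often use

$$r=\mu cg,\qquad \mu k\le1/H=k^{-2},\qquad \kappa\ge1/T,\qquad T^{-3}\le c\le\sqrt T.$$

### A.1 Inequalities used in the proofs

In A.1–A.3, assume $k>\ell^4$. With $\zeta=(z-Z_x)/c$,

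$$G=\mathbb E\Phi(\zeta),\qquad PG=\mathbb E\Phi(\zeta/\gamma),\qquad cPg=\mathbb E\Phi'(\zeta/\gamma).$$

The function $\Phi'$ is even, decreasing on $[0,\infty)$, and at most $\min\{1/4,e^{-|\zeta|}\}$. Also $|\Phi''|\le\Phi'$, and each higher derivative is $O(\Phi')$. Splitting at $|\zeta|=\ell$ gives

$$g\le\frac1{4c},\qquad \frac g2-\frac{e^{-\ell}}c\le Pg\le g,\qquad |PG-G|\lesssim\frac{\ell cg}H+e^{-\ell/2},\tag{4}$$

$$F(x,z-\ell c)-e^{-\ell}\le G(x,z)\le F(x,z+\ell c)+e^{-\ell}.\tag{5}$$

Call a positive function $f$ *regular* if $|\partial^lf|\lesssim f/c^l$ for $l\le3$. Regularity is preserved by sums, products and reciprocals of a fixed number of functions. The function $g$ is regular.

For $1\le l\le3$, we have $|\partial^l\xi_t|\lesssim c^{1-l}(\hat P_tg+g)$. By (4), for $0\le l\le3$,

$$|\partial^l\xi_t|\lesssim c^{-l},\qquad \mathbb E|\partial^l\xi_t|^2\lesssim v/c^{2l}.$$

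Hence $v$, $\chi$ and $1-\chi$ are regular.

The product $\chi v$ is within a factor two of $\min\{v,r/\lambda_0^2\}$, and is at most this minimum. Since $cg\le v\le1/2$ and $Pr\le r$,

$$\frac r2\min\{\mu^{-1},\lambda_0^{-2}\}\le V\le\min\{k,kr/\lambda_0^2\}.\tag{6}$$

We also have

$$\sum_j\beta^j\gamma^{-4j}P^j(\chi v)\lesssim V.\tag{7}$$

Indeed, $\gamma^{-4j}\lesssim1$ for $j\le H$. The remaining terms sum to $O(ke^{-k/2}r/\lambda_0^2)\lesssim r\lesssim V$. Each derivative of $P^jf$ introduces a factor $\gamma^{-j}$, so (7) shows that $V$ is regular.

### A.2 Proof of Lemma 3.4

The function $\ln r(Y_i)$ is $(\gamma^{-i}/c)$-Lipschitz in $z$. By Lemma C.1, $h_{0,j}$ is therefore $(\gamma^{-j}/c)$-Lipschitz. With (7), this gives $0\le Q\le\ell V$ and $|Q'|\lesssim\ell V/c$. The bounds on $\bar Q$ follow, as does $|\bar Q-Q|\lesssim V/k$.

Next, $PW=PG(1-PG)-\mathbb E\xi_t^2$. Thus

$$(I-P)W\ge v-O(cg+e^{-\ell/2}),\qquad (I-P)V=\chi v-\frac{PV}k,\qquad (I-P)Q\ge D-\frac{\ell PV}k.$$

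Combining these relations,

$$(I-P)\Psi\ge D+2\ell S-\frac{\ell PV}k-O(S)-O(\ell cg+\ell e^{-\ell/2}).$$

Since $PV/k\le S$, the claim follows. ∎

### A.3 Proof of Lemma 3.3

For one sample $\xi$, let $\varphi(s)$ solve $\dot\varphi=r(\beta P\varphi-\varphi)$ with $\varphi(0)=r\chi\xi$. By linearity, $N_t$ is a sum of independent centered terms. These are integrals of copies of $\varphi$ over disjoint subintervals of $[0,T]$, each of length at most one.

The identity $\dot p_{0,j}=r(p_{1,j}-p_{0,j})$ gives

$$\varphi(s)=\sum_j\beta^j\,\mathbb E_Y[p_{0,j}(s)(\chi\xi)(Y_j)].\tag{8}$$

**A bound on the weights.** Let $f_J(s)=\sum_{j\le J}\mathbb E_Yp_{0,j}(s)$. Then

$$f_J(s)=re^{-rs}+\int_0^sre^{-r(s-s')}Pf_{J-1}(s')\,ds'.$$

Since $Pr\le r$, induction gives

$$\sum_j\mathbb E_Yp_{0,j}(s)\le r.\tag{9}$$

**Deterministic bounds.** Suppose $\dot f=r(\beta'Pf-f+f_*)$, where $0\le\beta'<1$ and $|f(0)|,|f_*|\le Ar$. Comparison with the supersolution $Ar/(1-\beta')$ gives $|f|\le Ar/(1-\beta')$.

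By (8) and (9), $|\varphi|\le r$. Differentiate its equation $l\le3$ times and apply the comparison with $\beta'=\beta\gamma^{-l}\le1-1/(2k)$. Induction gives

$$|\partial^l\varphi|\lesssim r(k/c)^l.\tag{10}$$

**Variance of the derivatives.** Fix the states and rewards along the path; their law does not depend on $z$. The logarithm of the joint density of the $j+1$ holding times has first derivative

$$\sum_{i\le j}\partial\ln r(Y_i)\,(1-E_i),$$

where the $E_i$ are independent standard exponentials. Its $L^4$ norm is $O(\sqrt{j+1}\,\gamma^{-j}/c)$. The second derivative has $L^2$ norm $O((j+1)\gamma^{-2j}/c^2)$. Conditioning on the sum of the holding times gives

$$\int\frac{(\partial^lp_{0,j})^2}{p_{0,j}}\,ds\lesssim\Big(\frac{(j+1)\gamma^{-2j}}{c^2}\Big)^l,\qquad l\le2.$$

Differentiate (8) by the product rule. Apply Cauchy–Schwarz with weights $p_{0,j}$, whose total is bounded by (9). Using $\beta^j(j+1)^l\lesssim k^l$ and (7), we obtain

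$$\int\mathbb E|\partial^l\varphi|^2ds\lesssim\frac r{c^{2l}}\sum_j\beta^{2j}\gamma^{-4j}(j+1)^lP^j(\chi v)\lesssim\frac{k^l}{c^{2l}}\,rV.\tag{11}$$

**Variance of the drift.** The response of $u_t$ is

$$\beta P\varphi-\varphi=\sum_j\beta^j\,\mathbb E_Y[(p_{1,j}-p_{0,j})(\chi\xi)(Y_j)].$$

Apply Cauchy–Schwarz with weights $p_{1,j}+p_{0,j}$, whose total is at most $2r$. We claim that

$$\int_0^T\frac{(p_{1,j}-p_{0,j})^2}{p_{1,j}+p_{0,j}}\,ds\lesssim h_{0,j}-h_{1,j}+(j+1)Te^{-\ell}.$$

The left side is at most $2$, which settles the case $h_{0,j}-h_{1,j}\ge1$, including $j=0$. If neither entropy is truncated, the left side is at most $2\,\mathrm{KL}(p_{1,j}\|p_{0,j})$, and Lemma C.1 applies. In the remaining case, both entropies exceed $\ell-1$, so both densities are at most $(j+1)e^{2-\ell}$.

It follows that

$$\int_0^T\mathbb E|\beta P\varphi-\varphi|^2ds\lesssim r(D+V/k).\tag{12}$$

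**Concentration.** By Jensen's inequality, (11) and (12) bound the sums of the variances of the independent terms. Equation (10) bounds the terms themselves. Apply Bernstein's inequality at level $e^{-\ell}$, and take a union bound over $t$, $x$ and a grid of spacing $T^{-10}$ in $[-T^2,T^2]$.

Between grid points, (10) shows that $\partial^lN_t$ changes by $O(r(k/c)^l)$ and $u_t$ changes by $O(r)$. The functions $r$, $V$ and $D+V/k$ change by constant factors, since $|D'|\lesssim\ell V/c$. This extends the bounds to the whole interval. ∎

### A.4 Proof of Lemma 3.1

**The case $k\le\ell^4$.** Take $B_t=F$, $z_t=q_x(a)$ and $w=0$. Properties 1 and 2 are immediate.

The variable $\hat P_tF(x,z_t+d)$ lies in $[0,1]$ and has mean at least $a$. Hoeffding's lemma gives

$$\mathbb E\exp\big(8\kappa(a-\kappa-\hat P_tF(x,z_t+d))\big)\le1.$$

Lemma C.2 bounds the sums in property 3 by $\eta\ell/(8\kappa)$. This is at most $d$, because $k^3\le\ell^{12}$. A union bound finishes this case.

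From now on, let $k>\ell^4$ and work on the event of Lemma 3.3.

**Step 1: the shape of the barrier.** Write $B_t=\bar G+E_t$, where

$$\bar G=G-4\lambda\ell W,\qquad E_t=N_t-\lambda\bar Q+2\lambda\ell V.$$

Put $\psi=\mu^2kV/r$. By (6), $\ell^3\mu k\lesssim\sqrt\psi\le\ell^{-3}$. Also $\lambda\ell V/(cg)=\ell^5\psi$. Lemmas 3.3 and 3.4 give, for $|z|\le T^2$,

$$\begin{gathered}
|E_t|\lesssim\min\{cg/\ell,\ \ell^5/k\},\qquad |B_t''|\lesssim kg/c,\\
B_t'=(1+\rho_t)g,\qquad |\rho_t|\lesssim\ell^2\sqrt\psi\le1/\ell.
\end{gathered}\tag{13}$$

In particular, $B_t$ is increasing there and lies between $\bar G(z-c)$ and $\bar G(z+c)$. Its extension is therefore non-decreasing with values in $[0,1]$.

**Step 2: the reference path.** Fix $x$ and $a$, and let $z^\circ$ solve $\bar G(x,z^\circ)=a$. By (5), $|z^\circ|\le H+\ell c$. Define the regular function

$$\varrho=(1-\chi)+\ell^4\psi+\lambda k\le3,$$

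and set

$$\lambda'=\frac{\lambda}{\varrho(z^\circ)}\le\frac1k,\qquad w=\frac{\eta\ell}{\lambda'}\le\frac{3c}{\ell^3k},\qquad b=6g(z^\circ)w.$$

By (13), there is a unique $z_t$ with $B_t(x,z_t)=a-b$. It lies within $c/4$ of $z^\circ$, and $B_t(x,z_t+w)\le a$. This proves property 2. Property 1 follows from (5) and $|\bar G-G|\le\lambda\ell\le H\kappa/2$.

Below, functions are evaluated at $(x,z_t)$ unless stated otherwise. Regular functions have comparable values at $z_t$ and $z^\circ$. Write $\hat g=\hat P_tg$ and $\Delta=z_{t+1}-z_t$.

**Step 3: motion of the path.** The maximum principle for (3) gives $|N|\le k$ everywhere. Hence $|\dot N|\lesssim kr$. Since $Pr\le r$, the function $\beta PN-N$ changes by $O(kr)$ during a round. Thus

$$N_{t+1}-N_t=\eta_tg\,[u_t+\chi\xi_t+O(kr)].$$

By the definition of the path,

$$B_t(z_{t+1})-B_t(z_t)+(N_{t+1}-N_t)(z_{t+1})=0.\tag{14}$$

Lemma 3.3 gives $u_t^2\lesssim\ell kr+\ell^2r^2\lesssim1$ and $|u_t'|\lesssim g$ near $z_t$. First, (14) implies $|\Delta|\lesssim\eta$, so $|\Delta|\le d$.

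Between $z_t$ and $z_{t+1}$, the functions $g$ and $\chi$ change by factors $1+O(|\Delta|/c)$. The functions $u_t$ and $\xi_t$ change by $O(\eta(g+\hat g))$. Substituting in (14) first gives

$$|\Delta|\lesssim\eta\big(|u_t|+|\xi_t|+k\eta(g+\hat g)\big).$$

A Taylor expansion, using (13) and $\mu ku_t^2\lesssim kr$, then gives

$$-\frac\Delta{\eta_t}=\frac{u_t+\chi\xi_t}{1+\rho_t}+O\big(\mu k\xi_t^2+k\eta(g+\hat g)\big).$$

Also, $\hat P_tB_t(z_t+d)\ge\hat P_tB_t(z_t)+d\hat g/4$. The summand in property 3 is therefore at most $\eta_t\Theta_t$, where, for an absolute constant $C'$,

$$\Theta_t=b-\kappa+B_t-\hat P_tB_t-\frac{d\hat g}4+\frac{u_t+\chi\xi_t}{1+\rho_t}+C'\big(\mu k\xi_t^2+k\eta(g+\hat g)\big).$$

Set $\Theta_t=0$ if $N_t$ violates the bounds of Lemma 3.3. This condition is determined before round $t$.

**Step 4: the conditional mean.** We have

$$B_t-PB_t=(G-PG)-u_t-\frac{PN_t}k-\lambda(I-P)\Psi.$$

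The term $u_t$ cancels up to $O(|\rho_tu_t|)$. By (4) and Lemma 3.4,

$$\mathbb E_t\Theta_t\le-\frac\kappa2-\frac{dg}8-\lambda D-\frac{\lambda\ell}2S+O\Big(b+|\rho_tu_t|+\frac{P|N_t|}k+\mu kv+\frac{\ell^5cg}H\Big).$$

Use $r(1-\chi)\le\lambda_0^2v$, $V\le kS$, Lemma 3.3 and Young's inequality to obtain

$$\begin{aligned}
b&\lesssim\ell r\varrho/\lambda\lesssim\ell^3\mu kS+\ell cg/H,\\
|\rho_tu_t|&\lesssim\ell^{5/2}\mu\sqrt{kV(D+S)}+r\lesssim\ell^3\mu k(D+S)+cg/H,\\
P|N_t|/k&\lesssim\big(\sqrt{\ell rPV}+\ell r\big)/k\lesssim\mu kS+\ell cg/H.
\end{aligned}$$

Every error term is thus $O((\lambda(D+S)+dg)/\ell)$. Consequently,

$$\mathbb E_t\Theta_t\le-\lambda\ell v/4-dg/16.\tag{15}$$

**Step 5: the conditional variance.** The centered variable $\Theta_t-\mathbb E_t\Theta_t$ is bounded by an absolute constant. It equals

$$\begin{aligned}
&\Big(\frac\chi{1+\rho_t}-1\Big)\xi_t+4\lambda\ell(\hat P_t-P)W-(\hat P_t-P)E_t\\
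&\qquad+C'\mu k(\xi_t^2-\mathbb E\xi_t^2)+\Big(C'k\eta-\frac d4\Big)(\hat g-Pg).
\end{aligned}$$

Since $W$ is a 1-Lipschitz function of $G$, the first, second and fourth terms have variance $O(\varrho v)$. By (13), $E_t^2\lesssim\ell^4cg/k$. Also $\mathbb E\hat g^2\le g/c$ and $k\eta\le d$. Therefore

$$\lambda'\operatorname{Var}_t\Theta_t\lesssim\lambda v+\ell^4cg/H+dg/k.$$

This is absorbed by (15). Lemma C.2 bounds all the partial sums of $\eta_t\Theta_t$ by $\eta\ell/\lambda'=w$. A union bound over states and levels proves property 3. ∎

### A.5 Proof of Lemma 3.2

Let $J=\lceil H\ell\rceil$. For $0\le l\le J$, put

$$a_{l,i}=\tau_i+e+H\kappa+l(3\kappa+1/m).$$

Call $(l,i)$ *active* if $a_{l,i}\le1-\kappa$. Apply Lemma 3.1 to the active levels. Define

$$s_0(t)=2\sigma+T\eta,\qquad \tilde s_l(t)=\max\Big\{\gamma s_{l-1}(t),\ 2\sigma-\kappa\sum_{t'<t}\eta_{t'}\Big\},\qquad s_l(t)=\tilde s_l(t)+5d.$$

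Each of these functions decreases by at most $\kappa\eta_t$ in round $t$, and $s_l\ge5Hd$. We prove by induction on $l$ that, for active $(l,i)$,

$$\theta_t(x,i)\le z_t(x,a_{l,i})+w(x,a_{l,i})+s_l(t).\tag{16}$$

For $l=0$, this follows from property 1, because an estimate moves by at most $T\eta$. At a terminal state, it follows from property 1 and $s_l\ge2\ell c$.

For the induction step, write $z_t=z_t(x,a_{l,i})$ and

$$y_t=\theta_t(x,i)-z_t-d-\tilde s_l(t).$$

Property 1 gives $y_0\le0$. Suppose $y_t>0$, and let $p=\hat P_tB_t(x,z_t+d)$. For every $j$ with $a_{l-1,j}<\min\{p,1-\kappa\}$, property 2 and the induction hypothesis give

$$R_t(x)+\gamma\theta_t(X_t'(x),j)\le z_t+d+\gamma s_{l-1}(t)<\theta_t(x,i).$$

Counting these indices shows that the bracket in (1) is at most

$$a_{l-1,i}+\kappa+1/m-p=a_{l,i}-2\kappa-p.$$

Thus $y_{t+1}-y_t$ is at most the summand in property 3 whenever $y_t>0$. If $y_t\le0$, then $y_{t+1}\le2\eta+d\le3d$. Summing over an excursion above zero gives $y_t\le w+4d$, which proves (16).

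Finally, $\kappa\sum_{t<n}\eta_t\ge\ell^7c/2\ge2\sigma$. Hence $s_J(n)\le\gamma^Js_0+5Hd\le c+5Hd$. By property 1,

$$\theta_n(x,i)\le q_x(a_{J,i}+H\kappa)+6Hd.$$

For inactive indices, the right side is infinite. Since $6Hd=\sigma/2$, the lemma follows. ∎

### A.6 Proof of Theorem 3.5

In the first epoch, $\eta_0\ge T^{-1/7}\ge H\mu$. Hence $\sigma\ge2H$, and Lemma 3.2 applies with $e=0$. The step-size falls by at most a factor two per epoch, so the lemma can be iterated.

There are at most $\ell/10$ epochs. The accumulated error in level is therefore at most $\ell^{10}\mu k+\ell^2H/m=\epsilon$. The final spatial error is at most $12\ell^6T^{-2}/\mu\le1/T$.

For the lower estimate, negate the rewards and estimates and reverse the quantile indices. The strict inequality in (1) becomes non-strict, which only increases the count in A.5. A union bound over epochs and both directions proves the first claim.

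Counting estimates shows that their distribution function lies between $F(x,z-1/T)-\epsilon-1/m$ and $F(x,z+1/T)+\epsilon+1/m$. Integrating over $[-H,H]$ gives the Wasserstein bound. ∎

## Appendix B: Proof for general step-size schedules

Throughout, $H$ is sufficiently large in terms of $K$. The constants $C_1$ and $C_2$ below do not depend on $K$.

### B.1 Proof of Lemma 4.1

All estimates stay below $H\eta_0$. Indeed, an estimate above $\gamma H\eta_0$ exceeds every target and moves down, while any other estimate rises by at most $\eta_0$. Thus

$$\theta_t(x,i)/(\gamma w_t^j)\le0.01.\tag{17}$$

This gives $A_t^j\ge-1$. The claim at the terminal state is immediate.

For part 2, drop the index $j$ and write $A=A_t(x)$, $A'=A_t(x')$ and $\theta=\theta_t(x,i)$. Every estimate at $x'$ satisfies $\theta_t(x',i')\le w_t(\tau_{i'}-A')$. By (17), $A'+\theta/(\gamma w_t)<1$. The average of the indicators in (1) is therefore at least $A'+\theta/(\gamma w_t)-1/m$.

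Using $\theta\le w_t(\tau_i-A)$ and $w_t-\eta_t/\gamma=w_{t+1}-\eta_t\ge0$, we get

$$\theta_{t+1}(x,i)\le(w_{t+1}-\eta_t)(\tau_i-A)+\eta_t(\tau_i-A'+1/m).$$

Rearranging gives part 2. The truncation at $0.7$ causes no loss, since $A,A'\le0.7$.

For part 3, $w_t^jA_t^j(x)$ is a minimum of affine functions of $j$, and is therefore concave in $j$. ∎

### B.2 Proof of Theorem 4.2

If $U_0<1/4$, the estimates at the source remain above $-1/4$. Its quantiles at levels up to $1/2$ equal $-1$, so the error is at least $1/4$.

Now assume $U_0\ge1/4$, and let $t_0$ be the last time with $U_{t_0}\ge1/4$.

**Step 1: choosing the width.** Define

$$\bar\eta(y)=\max\{\eta_s:U_{s+1}\le y\}.$$

Because the schedule is non-increasing, $\bar\eta(y)\ge y/T$ for $y<U_0$. Also, $\eta_t\ge\bar\eta(y)$ whenever $U_t>y$.

Let $y_*$ maximize $\bar\eta(y)/y^{64}$ over $y\ge T^{-1/16}$. Comparison with $y=T^{-1/16}$ shows that $y_*\le T^{-1/32}$. Set

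$$w=100y_*/H,\qquad p_*=\bar\eta(y_*)/w\ge H/(100T).$$

Then $p_t^j\le2\eta_0/w\le HT^{-1/16}\le H^{-2}$, so Lemma 4.1 applies. Moreover, $w_t^j\le1$ for $t\ge t_0$.

**Step 2: the source.** An estimate at the source with $\tau_i\le3/4$ decreases by at least $\eta_t/4$ per round while it is positive. Its last upward crossing of zero, in round $s$, must therefore satisfy $U_{s+1}\le U_t+4\eta_0$. Hence it is at most $\bar\eta(U_t+4\eta_0)$ at time $t$.

Put $e_t=4\bar\eta(U_t+4\eta_0)/w$. For such an estimate $\theta$ and $t\ge t_0$,

$$\mathbf 1\{-Y_t<\theta\}\ge Y_t-e_t+\theta/(\gamma w_t^j).$$

Estimates with $\tau_i>3/4$ do not affect $A_t^j(x_0)$, by (17). The calculation in B.1 now gives

$$A_{t+1}^j(x_0)\ge\min\{0.7,\ (1-p_t^j)A_t^j(x_0)+p_t^j(Y_t-e_t)\}.$$

Consider the linear recursion

$$a_{t_0}=-1,\qquad a_{t+1}=(1-p_t^j)a_t+p_t^j(Y_t-e_t).$$

By Hoeffding's inequality, it ever exceeds $0.7$ with probability at most $T\exp(-0.08\,T^{1/16}/H)$. Unless this happens, $A_t^j(x_0)\ge a_t$. Therefore

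$$\mathbb EA_t^j(x_0)\ge\mathbb Ea_t-1/T.\tag{18}$$

**Step 3: a backward walk.** Represent the sample at a loop state in round $s$ by an exit indicator and an independent $\zeta_s\sim\mathrm{Bernoulli}(1-1/M)$. An exit terminates when $\zeta_s=0$.

Consider a walker with index $j$ that moves backward in time. In round $s$, it *jumps* with probability $p_s^j$, following the transition sampled at its current state. It ignores $\zeta_s$, so exits always lead to the next block. It stops on reaching time $t_0$ or on jumping from the source.

Start the walker at $x_b$ at time $t$, and condition on the exit indicators of block $b$. Let $\omega_s^j$ be the probability that it leaves the block in round $s$. Let $\omega_\perp^j$ be the probability that it is still inside at time $t_0$, and let $\nu^j$ be its expected number of jumps in the block. Unrolling Lemma 4.1 gives

$$A_t^j(x_b)\ge X^j:=\sum_{s=t_0}^{t-1}\omega_s^j\zeta_sA_s^j(x_{b-1})-\omega_\perp^j-\nu^j/m.$$

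The variables $A_s^j(x_{b-1})$ are independent of all samples in block $b$.

Write $f_b(t,j)=\mathbb EA_t^j(x_b)$. For $|j|<2n$, part 3 of Lemma 4.1 and the identity $\max\{y,y'\}=(y+y'+|y-y'|)/2$ give

$$f_b(t,j)\ge\frac12\mathbb EX^j+\frac12\mathbb E[\lambda_-X^{j-1}+\lambda_+X^{j+1}]+\Gamma_b(t,j),\tag{19}$$

where

$$\Gamma_b(t,j)=\frac12\mathbb E\big|X^j-\lambda_-X^{j-1}-\lambda_+X^{j+1}\big|.$$

For $|j|=2n$, we use $f_b\ge\mathbb EX^j$ and set $\Gamma_b=0$.

Accordingly, on entering a block with $|j|<2n$, let the walker change its index to $j\pm1$ with probabilities $\lambda_\pm/2$. Let $s_*$ be its stopping time. It makes at most $2H$ jumps in expectation, and $(1-1/M)^M\ge1/4$. Iterating (19) and using (18) gives

$$f_b(t,j)\ge\pi_b+\frac14\mathbb E\sum\Gamma-2\,\mathbb P(s_*=t_0)-\mathbb Ee_{s_*}-\frac{2H}m-\frac1T.\tag{20}$$

The sum runs over the blocks, times and indices at which the walker enters.

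We next bound the error terms. For $\bar w_s=3w/2+U_s/H'$, we have

$$p_s^j\ge H'\ln(\bar w_s/\bar w_{s+1}).$$

The sum of the jump probabilities over the rounds traversed is stochastically at most $\sum_{l\le\mathcal N}(1+E_l)$. Here the $E_l$ are independent standard exponentials, and $\mathcal N$ is $ML+1$ plus $M$ independent geometric variables of mean $n$.

Since $ML\le H$, $Mn\le H$ and $n/H$ is small, $\mathbb Ee^{300\mathcal N/H}$ is bounded by an absolute constant. Hence

$$\mathbb E\Big(1+\frac{U_{s_*}}{Hw}\Big)^{100}\lesssim\Big(1+\frac{U_t}{Hw}\Big)^{100}.\tag{21}$$

Suppose $U_t=O(Hw)$. Then (21) gives $\mathbb P(s_*=t_0)\lesssim T^{-3}$. The choice of $y_*$ gives $\mathbb Ee_{s_*}\lesssim p_*$. Thus (20) becomes

$$f_b(t,j)\ge\pi_b+\frac14\mathbb E\sum\Gamma-O(p_*+T^{-1/2}).\tag{22}$$

In particular, $0.1\le f_b(t,j)\le0.7$ at these times.

**Step 4: the gain in one block.** By (21), there is an absolute constant $C_1$ such that a walker started at time $T$ has $U_{s_*}\le C_1Hw$ with probability at least $0.9$. We claim that

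$$\Gamma_b(t,j)\gtrsim\sqrt{p_*/M}\qquad\text{if }|j|<2n\text{ and }y_*<U_t\le C_1Hw.\tag{23}$$

Fix $j'\in\{j-1,j,j+1\}$, and measure the walk's progress by $U_s-U_t$. Until this distance reaches $2Lw_t^{j'}$,

$$-\ln(1-p_s^{j'})=\frac{\eta_s}{w_t^{j'}}\big(1+O(L/H)\big).$$

Couple each waiting distance with a standard exponential. Provided at most $2L$ jumps are needed, and within the range just specified, the walker leaves the block at distance

$$w_t^{j'}\big(\Lambda+O(L^2/H)\big).$$

Here $\Lambda$ is a sum of $L+\mathrm{Geom}(1/n)$ standard exponentials. We have $\mathbb E(\Lambda-L)^2=L+2n^2\le3L$ and $L^2/H\le K^2$. Also $w_t^{j'}\lesssim w$.

Chebyshev's inequality therefore gives an absolute $C_2$ such that, with probability at least $1-10^{-4}$, the exit distance is within $C_2\sqrt L\,w$ of $Lw_t^{j'}$. The three centers are separated by $Lw/(4n)=K\sqrt L\,w/4$. Choosing $K>8C_2$ makes the three windows disjoint.

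Let $\mathcal J$ be the set of rounds in the window for $j$. These rounds have $U_s=O(Hw)$, so they come after $t_0$. They also have $\eta_s\ge\bar\eta(y_*)$, so $|\mathcal J|\lesssim\sqrt L/p_*$.

By Markov's inequality, with probability at least $1/2$ over the exit indicators,

$$\sum_{s\in\mathcal J}\omega_s^j\ge0.999,\qquad \sum_{s\in\mathcal J}\omega_s^{j\pm1}\le0.001,$$

and $\mathcal J$ contains at most $10|\mathcal J|/n\lesssim1/p_*$ exit rounds.

Condition on such indicators. By Jensen's inequality, we may average out all randomness except the $\zeta_s$ at these exit rounds. The variable inside the absolute value in $\Gamma_b$ becomes a constant plus $\sum_sc_s\zeta_s$, where

$$c_s=\omega_s^jf_{b-1}(s,j)-\sum_\pm\lambda_\pm\omega_s^{j\pm1}f_{b-1}(s,j\pm1).$$

Since $0.1\le f_{b-1}\le0.7$ on $\mathcal J$, we have $\sum_sc_s\ge0.09$. Lemma C.3, with $n_0\asymp1/p_*\ge H^2$, proves (23).

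**Step 5: summing the gains.** Start the walker at $x_M$, at time $T$, with $j=0$. Consider three events.

- It stops with $U_{s_*}\le C_1Hw$. This has probability at least $0.9$, and implies that it reaches the source.
- It makes fewer than $H/5$ jumps in rounds with $U_s\le y_*$. The expected number of such jumps is at most $2y_*/w=H/50$, so this has probability at least $0.9$. Crossing $\lfloor M/2\rfloor$ blocks requires at least $H/5$ jumps.
- Its index never reaches $\pm2n$. Each index update increases $\mathbb Ej^2$ by at most $\frac12+jw/(4nw_t^j)\le1$. There are at most $n^2$ updates and $\pm2n$ are absorbing, so this has probability at least $3/4$.

All three events hold with probability at least $1/2$. In that case, (23) applies to at least $M/2$ blocks. By (22), for an absolute $c_1>0$,

$$f_M(T,0)-\pi_M\ge c_1\sqrt{Mp_*}-O(p_*+T^{-1/2})\gtrsim H^{3/4}/\sqrt T.$$

Finally, put $A=A_T^0(x_M)$. Every index with $\tau_i<A-1/(wT)$ has $\theta_T(x_M,i)<-1/T$, whereas $q_{x_M}(a)=0$ for $\pi_M<a<1$. Therefore

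$$\operatorname{err}(\theta_T)\ge A-\pi_M-\frac1m-\frac1{wT}.$$

The last two terms are at most $T^{-1/2}$ each. Taking expectations proves the theorem. ∎

## Appendix C: Helper Lemmas

**Lemma C.1.** Let $p$ be the density of a sum of independent exponentials with rates $r_0,\dots,r_j\in(0,1]$, and let $h(p)$ be its entropy.

1. $h(p)\ge1$ and $\|p\|_\infty\le(j+1)e^{1-h(p)}$.
2. The entropy is 1-Lipschitz in $(\ln r_i)_i$ for the maximum norm.
3. If $j\ge1$ and $\tilde p$ omits the summand with rate $r_0$, then $h(p)-h(\tilde p)=\mathrm{KL}(\tilde p\|p)$.

*Proof.* Adding an independent variable cannot decrease entropy, so $h(p)\ge1-\ln r_0\ge1$. The exponential law maximizes entropy among positive laws with a given mean. Hence $h(p)\le1+\ln((j+1)/\min_ir_i)$. Together with $\|p\|_\infty\le\min_ir_i$, this proves part 1.

For $r'\le r$, an $\mathrm{Exp}(r')$ variable is the sum of an $\mathrm{Exp}(r)$ variable and an independent variable. The latter is zero with probability $r'/r$ and is $\mathrm{Exp}(r')$ otherwise. Entropy is therefore non-increasing in each rate. Multiplying all rates by $e^{-a}$ adds $a$ to it, which proves part 2.

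For part 3, $\tilde p=p+\dot p/r_0$. Since $p$ vanishes at $0$ and at infinity, $\int\dot p\ln p=0$. Thus $-\int\tilde p\ln p=h(p)$. ∎

**Lemma C.2.** Let $(\Theta_t)_{t<T}$ be adapted, with $\mathbb E_te^{a\Theta_t}\le1$ for some $a>0$. Let $0\le\eta_t\le\eta$ be deterministic. With probability at least $1-Te^{-\ell}$, every sum $\sum_{t=t_1}^{t_2}\eta_t\Theta_t$ is at most $\eta\ell/a$. The hypothesis holds if $a|\Theta_t-\mathbb E_t\Theta_t|\le1$ and $\mathbb E_t\Theta_t+a\operatorname{Var}_t\Theta_t\le0$.

*Proof.* By Jensen's inequality, $\exp((a/\eta)\sum_{t=t_1}^{t_2}\eta_t\Theta_t)$ is a supermartingale in $t_2$. Apply the maximal inequality and a union bound over $t_1$. The last claim follows from $e^y\le1+y+y^2$ for $|y|\le1$. ∎

**Lemma C.3.** Let $n_0\ge M\ge2$, and let $\zeta_s$ be at most $n_0$ independent $\mathrm{Bernoulli}(1-1/M)$ variables. For all real $c'$ and $(c_s)$,

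$$\mathbb E\Big|c'+\sum_sc_s\zeta_s\Big|\gtrsim\frac{|\sum_sc_s|}{\sqrt{Mn_0}}.$$

*Proof.* Add variables with zero coefficients until there are $n_0$, and let $\bar\zeta$ be their average. Use $\mathbb E|Z|\ge\frac12\mathbb E|Z-\mathbb EZ|$, and then condition on $\bar\zeta$. The left side is at least $\frac12|\sum_sc_s|\,\mathbb E|\bar\zeta-\mathbb E\bar\zeta|$.

The variance of $\bar\zeta$ is of order $1/(Mn_0)$. Since $n_0\ge M$, its fourth central moment is at most a constant times the squared variance. Hölder's inequality completes the proof. ∎
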